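# D2KE with Landmarks from the Input Space: The Exact Exponent of the Worst-Case Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The D2KE framework of Wu et al. learns on a metric space by fitting a linear model to features $\exp(-\gamma d(x,\omega))$. Its guarantee assumes a small approximation error, and it leaves open why synthetic landmarks $\omega$ outperform landmarks taken from the data. We analyze the worst-case squared approximation error when the landmarks lie in a compact input space of effective dimension at most $p$. With unlimited landmarks and the best $\gamma$, a fraction $2^{-p}$ of the target's squared norm can always be explained. We construct spaces and Lipschitz targets for which no more than $2^{-p+O(\log^2p)}$ can be explained, so the exponent is exact as $p\to\infty$. As $p\to0$, the worst-case relative error is $\Theta(p)$. The representative-set method is therefore inconsistent for regression on some space of dimension at most $p$, for every $p>0$. A second example consists of sets of fixed size under the classical Hausdorff distance. There, any $R$ landmarks from the input space leave squared error $\Omega(1/\log^2R)$, while a constant number of uniform synthetic landmarks represent the target exactly with high probability.

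## 1 Introduction

When inputs come with a distance but no coordinates, a natural way to build features is to compare each input with a list of landmarks. The representative-set method (RSM) [2, 3] and distance substitution kernels [4] take these landmarks from the training data. Wu et al. [1] placed RSM in a family of positive definite kernels, called D2KE, in which landmarks may also be synthetic. They contrast its $n^{-1/2}$ estimation error with the dimension-dependent rate of nearest neighbors. They also observe that synthetic landmarks work better, and leave a formal explanation to future work.

The approximation error, however, enters their guarantee as a hypothesis [1, Claim 1]. Other analyses of similarity-based learning likewise assume a good predictor or bound only the generalization gap [5, 6]. One might expect the hypothesis to hold for every Lipschitz target once $\gamma$ and the norm bound are large, since the features then become localized.

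One line of work supports this expectation. In $\mathbb R^D$, radial networks with a common adjustable width are universal when their centers range over the whole space [7]. On compact metric spaces, universal kernels can be built from *nonlinear* functions of landmark distances [8, 9]. Neither result covers a linear model whose landmarks are confined to a general input space.

Another line of work gives two obstructions. The matrix $e^{-\gamma d}$ of a finite metric space can be singular, as examples of Tao and Leinster show, but only for finitely many $\gamma$ [10, §2.2]. Tuning $\gamma$ removes this obstruction. Davies [11] constructed a compact space with two distinct probability measures that agree on all balls, and their difference annihilates every feature for every $\gamma$. Such a pair cannot exist in finite effective dimension (see Theorem 1), which is the setting of [1]. The known inconsistency of Laplace kernel interpolation for every bandwidth [12] has a different cause, namely fitting noise.

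In this paper, we show that approximation can fail for all $\gamma$ at once in arbitrarily small positive dimension, and we determine by how much. Let $\rho(p)$ be the fraction of the target's squared norm that landmarks from the input space can explain, with the best $\gamma$, in the worst case over compact spaces of effective dimension at most $p$. We prove

$$2^{-p}\le\rho(p)\le2^{-p+O(\log^2p)}\quad(p\to\infty),\qquad 1-\rho(p)=\Theta(p)\quad(p\to0).\tag{1}$$

The hard targets are easy for nearest neighbors, and suitable synthetic landmarks remove the bias. This gives a formal separation between the two kinds of landmarks. All our lower bounds concern the squared loss on spaces constructed for the purpose.

## 2 Problem Setup

Let $(X,d)$ be a compact metric space, $\mu$ a Borel probability measure on it, and $f\in L^2(\mu)$ the target. Norms and inner products of functions are those of $L^2(\mu)$ unless indicated.

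### 2.1 Landmarks and Approximation Error

Write $\phi_\omega(x)=e^{-\gamma d(x,\omega)}$. A landmark distribution $\pi$ defines the D2KE kernel $\int\phi_\omega(x)\phi_\omega(y)\,d\pi(\omega)$. Its reproducing kernel Hilbert space $\mathcal H_{\gamma,\pi}$ consists of the functions $\int w(\omega)\phi_\omega\,d\pi(\omega)$ with $w\in L^2(\pi)$. RSM corresponds to $\pi=\mu$.

**Definition 1 (Approximation Error).** Let $V_\gamma(X)$ be the linear span of $\{\phi_\omega:\omega\in X\}$, and put
$$\operatorname{err}_\gamma(f;\mu)=\inf_{g\in V_\gamma(X)}\|f-g\|^2 .$$

If $\pi$ is supported on $X$, Riemann sums show that $\mathcal H_{\gamma,\pi}$ lies in the uniform closure of $V_\gamma(X)$. A lower bound on $\operatorname{err}_\gamma$ thus holds for every such $\pi$, every sample size, every number of features and every regularizer.

The *potential* of a finite signed measure $\nu$ at $\omega$ is $\int\phi_\omega\,d\nu$. We call $\nu$ *$\gamma$-null* if its potential vanishes on all of $X$. Products of metric spaces carry the sum metric, so their features factorize. We use three elementary facts.

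- **Duality.** If $h\ne0$ is orthogonal to a subspace, the squared distance from $f$ to that subspace is at least $\langle f,h\rangle^2/\|h\|^2$. Equality holds when $h$ is the residual of $f$ after orthogonal projection.
- **Slicing.** A function in $V_\gamma(X\times X')$, restricted to $X\times\{x'\}$, lies in $V_\gamma(X)$.
- **Intercepts.** Replace $X$ by $\{\pm1\}\times X$, with a uniform sign $s$ and target $sf(x)$. If $g$ is a constant plus $R$ features, then $g^-(x)=\frac12(g(1,x)-g(-1,x))$ is a combination of at most $R$ features of $X$, and $\|sf-g\|\ge\|f-g^-\|$. So it suffices to prove lower bounds without an intercept.

### 2.2 Effective Dimension and the Nearest Neighbor Baseline

**Definition 2 (Effective Dimension [1]).** $X$ has *dimension at most $p$* if its covering numbers satisfy $N(\delta;X)=O(\delta^{-p})$ for $0<\delta<1$. The implied constant may depend on $X$.

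Our hard targets are $L$-Lipschitz for some $L$ and take values in $\{\pm1\}$. For such a target, partition $X$ into finitely many Borel cells $A$ of diameter less than $2/L$. Given $n$ noiseless samples, the 1-nearest-neighbor rule is correct on every cell that contains a sample. Its expected squared error is at most $4\sum_A\mu(A)(1-\mu(A))^n$, which decays exponentially in $n$ at a rate depending on the instance.

## 3 From Null Measures to Hard Spaces

For large $\gamma$, a Lipschitz target is nearly constant at the scale $1/\gamma$ of the features. We therefore need spaces on which the features cannot approximate a constant. We build them in three steps, proved in Appendix A. Entropies are in bits.

**Singularity on an Interval.** The first space has a null measure for every $\gamma$ in an interval. The model is the operator $(I+qS)(I+qS^*)$, where $S$ is the unilateral shift. It is singular for all $q>1$, although it tends to the identity as $q\to0$. We realize a weighted version of it by distances.

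**Proposition 1.** *There is a countable compact set $Y\subset\ell_\infty^{992}$ of diameter at most 1 with $N(\delta;Y)=O(\log(2/\delta))$. It carries a probability measure $\lambda$ of entropy less than 9 and a Lipschitz function $\chi:Y\to\{\pm1\}$ such that, for an absolute constant $c_0>0$,*
$$\operatorname{err}_\gamma(\chi;\lambda)\ge\tfrac4{49}\quad(0<\gamma\le1),\qquad \operatorname{err}_\gamma(1;\lambda)\ge c_0\quad(\tfrac12\le\gamma\le1).$$

**Amplification.** Next we attach copies of this space to a star with $2^b$ leaves. The uniform measure on the leaves then has exactly the same potential as a signed measure off the leaves, whose size we control.

**Proposition 2.** *For every odd $b\ge3$ there is a countable compact metric space $S_b$ with $N(\delta;S_b)=O_b(\log(2/\delta))$, carrying mutually singular probability measures $U$ and $\sigma$ as follows. The measure $U$ is uniform on $2^b$ points, and $\sigma$ has entropy $O(\log b)$. For every $0<t\le1$ there is a signed measure $\xi_t$ such that $U-\xi_t$ is $t$-null and*
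$$|\xi_t|\le10^6b^2\,2^{-b\min(t,1-t)}\,\sigma .$$

**All Scales at Once.** Finally we take one copy of $S_b$ at each dyadic scale, which costs about $b$ in dimension. At a given $\gamma>1$, the copies from some scale onward operate at parameters $t,t/2,t/4,\dots$ with $\frac12<t\le1$. Their exponents add up to
$$(1-t)+t/2+t/4+\cdots=1,$$
whatever $t$ is. This identity produces the exact exponent in (1). The full product has infinite dimension, so we pass to a subset.

**Proposition 3.** *Let $S$ be a countable compact metric space with $N(\delta;S)=O(\log(2/\delta))$. Give $S^{\mathbb N}$ and its subproducts the metric $\sum_j2^{-j}d(x_j,x'_j)$, where $j\ge1$. Let $P$ be a Borel probability measure on $S^{\mathbb N}$, let $J\in\mathbb N$, and let $a,\beta,\varepsilon>0$ satisfy the following.*

1. *For every $\eta>0$, some Borel set $G$ with $P(G)\ge1-\eta$ has $O(2^{am})$ distinct prefixes of length $m$.*
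2. *For every $\gamma>1$ there are a set $I$ of at most $J$ coordinates, a probability measure $P_I$ on $S^I$, and a measure $P'$ of mass at least $\beta$ on the other coordinates, such that $P_I\otimes P'\le P$ and $\operatorname{err}_\gamma(1;P_I)\ge\varepsilon$.*

*Then for all $p>a$ and $\eta>0$ there are a compact space $X$ of dimension at most $p$, a probability measure $\mu$ and a Lipschitz $f:X\to\{\pm1\}$ with $\operatorname{err}_\gamma(f;\mu)\ge\beta\varepsilon-\eta$ for all $\gamma>0$.*

## 4 Analysis

We now bound the approximation error from both sides and then turn to synthetic landmarks. The proofs are in Appendix B.

**What Data Landmarks Always Achieve.** The upper bound uses only landmarks drawn from $\mu$.

**Theorem 1.** *If $X$ is compact of dimension at most $p$, then for every $\mu$ and every $f\in L^2(\mu)$,*
$$\inf_{\gamma>0}\ \inf_{g\in\mathcal H_{\gamma,\mu}}\|f-g\|^2\le(1-2^{-p})\|f\|^2 .$$

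**The Matching Lower Bound.** The lower bound allows landmarks anywhere in $X$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For every $p>0$ there are a compact metric space $X$ of dimension at most $p$, a probability measure $\mu$ and a Lipschitz $f:X\to\{\pm1\}$ such that, for all $\gamma>0$ and all $g\in V_\gamma(X)+\mathbb R$,*
$$\|f-g\|^2\ge\varepsilon(p):=\max\Big\{c\min(p,1),\ 1-2^{-p+C\log^2(p+2)}\Big\}.$$

Theorems 1 and 2 give (1). On these instances, the approximation hypothesis of [1, Claim 1] fails for the squared loss at every tolerance below $\varepsilon(p)$, for every norm bound and every $\pi$ on $X$. For large $p$, the best predictor is barely better than zero. Several common variants fail as well.

**Corollary 1.** *(a) On the same instance, the bound $\varepsilon(p)$ holds for affine functions of raw distances $d(\cdot,\omega)$, $\omega\in X$. (b) It holds for Gaussian features $e^{-\gamma d^2}$ with any common $\gamma$, on a space of dimension at most $2p$. (c) For every $M\in\mathbb N$ and $p>0$, there is an instance of dimension at most $p$ on which every $g\in V_{\gamma_1}+\dots+V_{\gamma_M}+\mathbb R$ has squared error at least $\varepsilon(p/M)^M$, for all $\gamma_1,\dots,\gamma_M>0$.*

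**Effect of Synthetic Landmarks.** The bias comes from the location of the landmarks. This is an easy consequence of Katětov's one-point extensions [13].

**Proposition 4.** *Every compact metric space $X$ has a compact metric extension carrying a distribution $\pi$ such that, for every $\gamma>0$, the restrictions to $X$ of functions in $\mathcal H_{\gamma,\pi}$ are uniformly dense in $C(X)$.*

That extension is abstract, whereas the experiments of [1] use nearly uniform random objects. Uniform objects can also give a large separation.

**Theorem 3.** *Let $D=3971$ and equip $\mathbb R^D$ with the $\ell_\infty$ distance. There are a compact set $X\subset[-1,1]^D$ of dimension at most 2, a probability measure $\mu$ on $X$, a Lipschitz $f:X\to\{\pm1\}$ and a constant $c'>0$ such that, for all $\gamma>0$ and $R\ge1$:*

1. *Every affine function of $R$ features with landmarks in $X$ has squared error at least $c'/\log^2(R+1)$.*
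2. *If $R$ landmarks are drawn independently and uniformly from $[-4D,4D]^D$, then with probability at least $1-2e^{-R/(4D)}$ their features span a function equal to $f$ on $X$.*

The map $x\mapsto\{x_i+20Di:1\le i\le D\}$ is an isometry from the larger cube into the $D$-point subsets of $\mathbb R$ with the classical Hausdorff distance, because nearest points always share an index. Theorem 3 therefore also holds for sets of fixed size.

## 5 Conclusion and Future Work

With landmarks from the input space, the dimension that is absent from the D2KE estimation error returns as a worst-case bias that more data cannot remove. We have found its exponent for large $p$ and its order for small $p$, and shown that synthetic landmarks can avoid it. The constants $c$ and $c'$ are very small and have not been optimized. Our bounds do not address the zero-one loss, or the particular distances used in the experiments of [1]. It remains open whether a positive error floor can occur in a doubling space, and whether the $\log^2p$ term in (1) can be removed.

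## A Proofs for Section 3

### A.1 Proof of Proposition 1

We construct a space $Y_0$ for $0<\gamma\le1/500$, and obtain $Y$ by dividing its metric by 500.

**The space.** Let $\theta=3/4$ and $I_k=[17\theta^k,19\theta^k]$ for $k\ge0$. These intervals are disjoint. Let $T$ consist of their endpoints and $0$, and put $Y_0=\mathbb Z_{32}\times T$. We call $\{i\}\times T$ a *ray* and $s$ the *height* of $(i,s)$.

For $a\in\{3,4,10,11\}$, let $A_a$ be the continuous function on $[0,19]$ that fixes $0$, maps each $I_k$ affinely and increasingly onto $\theta^k[a,a+1]$, and is affine on the gaps. Its slopes are $1/2$ and $(a-3)/11$, both in $[0,\theta]$. Put $B_a(s)=A_a(\min(s/\theta,19))$. Then $B_a$ is constant on $I_0$ and maps $I_{k+1}$ onto $\theta^k[a,a+1]$. For $r\in\mathbb Z_{32}$ define:

| $r$ | $D_r=D_{-r}$ | $\alpha_r$ | $\alpha_{-r}$ |
|---|---|---|---|
| $0$ | $0$ | identity | identity |
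| $1,3$ | $80$ | $A_{10}$ | $B_{10}$ |
| $5,7$ | $80$ | $A_{11}$ | $B_{11}$ |
| $9,11$ | $160$ | $B_3$ | $B_3$ |
| $13,15$ | $160$ | $B_4$ | $B_4$ |
| even, nonzero | $120$ | $0$ | $0$ |

Every $\alpha_r$ is nondecreasing and 1-Lipschitz, and fixes $0$. Set
$$d\big((i,s),(j,u)\big)=D_{j-i}+s+u-2\min\{\alpha_{j-i}(s),\alpha_{i-j}(u)\}.$$
This is symmetric, equals $|s-u|$ on a ray, is 1-Lipschitz in each height, and lies in $[D_{j-i},D_{j-i}+38]$. These facts give the triangle inequality when two of the three points share a ray.

Three distinct rays have either zero or two odd differences. Their values of $D$ are therefore $(120,120,120)$, $(80,80,120)$, $(80,160,120)$ or $(160,160,120)$. Each triple satisfies the triangle inequalities with slack at least $40>38$. So $d$ is a metric of diameter at most 198. Compactness and the covering bound are inherited from $T$.

For each ordered pair $i\ne j$, consider the function equal to $D_{j-i}+s-2\alpha_{j-i}(s)$ at $(i,s)$ and to $-u$ at $(j,u)$. It is 1-Lipschitz on these two rays, so it extends to a 1-Lipschitz function on $Y_0$. Every distance is attained as a difference of values of one of these $32\cdot31=992$ functions. They embed $Y_0$ isometrically in $\ell_\infty^{992}$.

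**The null measure.** Put $q_k=2e^{-\gamma(80+14\theta^k)}$, so that $q_k\ge2e^{-94/500}>3/2$. Let $v_0=1$ and $v_{k+1}=-v_k/q_k$, and define
$$\nu=\frac1{32}\sum_{i}\sum_{k\ge0}v_k\Big(e^{19\gamma\theta^k}\delta_{(i,19\theta^k)}-e^{17\gamma\theta^k}\delta_{(i,17\theta^k)}\Big).\tag{2}$$
Write $E([x,y])=e^{2\gamma y}-e^{2\gamma x}$ and $E(\emptyset)=0$. The potential of $\nu$ at $(j,u)$ is the absolutely convergent sum
$$\frac{e^{-\gamma u}}{32}\sum_r\sum_ke^{-\gamma D_r}v_k\,E\big(\alpha_r(I_k)\cap[0,\alpha_{-r}(u)]\big).$$

Each nondegenerate interval $\alpha_r(I_k)$ equals $\alpha_{-r}(I_l)$ for exactly one $l$. Since $u\in T$, either $I_l\subset[0,u]$ or $I_l\subset[u,19]$. By monotonicity, the interval contributes in full in the first case and not at all in the second. The potential is thus $\frac1{32}e^{-\gamma u}\sum_{l:I_l\subset[0,u]}\Phi_l$, where
$$\begin{aligned}\Phi_l={}&v_lE(I_l)+2e^{-80\gamma}v_{l+1}E(\theta^l[10,12])\\&+2e^{-80\gamma}v_{l-1}E(\theta^{l-1}[10,12])+4e^{-160\gamma}v_lE(\theta^{l-1}[3,5]).\end{aligned}$$
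The four terms come from $r=0$, from $r=-1,-3,-5,-7$, from $r=1,3,5,7$, and from the remaining odd residues. The second line is absent for $l=0$.

Now $E(\theta^l[10,12])=e^{-14\gamma\theta^l}E(I_l)$ and $E(\theta^l[3,5])=e^{-28\gamma\theta^l}E(I_l)$. Hence
$$\Phi_l=E(I_l)(v_l+q_lv_{l+1})+q_{l-1}E(I_{l-1})(v_{l-1}+q_{l-1}v_l)=0,$$
again with the last term absent for $l=0$. So $\nu$ is $\gamma$-null.

**The error bounds.** Let $\lambda$ give mass $(2/3)^k/192$ to each of the 64 points whose height is an endpoint of $I_k$. Its entropy is $4+3\log_23<9$. Since $|v_k|\le(2/3)^k$, we have $|\nu|\le7\lambda$.

The series $\nu(Y_0)=\sum_kv_k(e^{19\gamma\theta^k}-e^{17\gamma\theta^k})$ alternates, and each term is at most $2/3$ of the previous one in absolute value. So $\nu(Y_0)\ge2\gamma/3$. Let $\chi=-1$ at height 17 and $\chi=1$ elsewhere. This function is Lipschitz, and $\int\chi\,d\nu=\nu(Y_0)+2e^{17\gamma}\ge2$. Duality with $h=d\nu/d\lambda$ gives both bounds, with $c_0=10500^{-2}$. ∎

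### A.2 Proof of Proposition 2

Again let $0<\gamma\le1/500$, and put $\Lambda=500b$.

**The space.** The space is a disjoint union of blocks. One block is a star, with a center $o$ of height $0$ and $2^b$ leaves of height $\Lambda$. The distance between distinct points of the star is the sum of their heights. The other blocks are $1000b^2$ copies $Y_{\ell,k}$ of $Y_0$, for $0\le\ell<\Lambda$ and $1\le k\le2b$. Let $Y_{\ell,0}$ and $Y_{\ell,2b+1}$ both denote the star, so that the blocks form $\Lambda$ cycles through it.

The *tips* of a block are its points of greatest height. Color half of the tips of each block red and half blue. For $0\le k\le2b$, *link* the tips of $Y_{\ell,k}$ to those of $Y_{\ell,k+1}$ as follows. If $k$ is even, link all pairs of the same color. If $k$ is odd, link all pairs.

Put $\tau_\ell=(2\ell+2000)/b<2000$. For distinct blocks $A,B$, let $\Delta_{AB}=2000+\tau_\ell$ if $\{A,B\}=\{Y_{\ell,k},Y_{\ell,k+1}\}$ with $k$ odd, and $\Delta_{AB}=2000$ otherwise. Writing $|x|$ for height, set
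$$d(x,z)=\Delta_{AB}+|x|+|z|-2\cdot\mathbf 1[x,z\text{ are linked}]\qquad(x\in A,\ z\in B).$$

If $x,y,z$ lie in three distinct blocks, then $d(x,y)+d(y,z)\ge4000+|x|+|z|\ge d(x,z)$, since a linked point has height at least 19. Suppose instead that $x,x'$ share a block and $z$ lies outside it. Then $d(x,x')\le160+|x|+|x'|\le d(x,z)+d(x',z)$. On that block, $d(\cdot,z)$ is a constant plus the height, lowered by 2 at some tips. This function is 1-Lipschitz on the star. It is also 1-Lipschitz on $Y_0$, where all other heights are at most 17 and different rays are at least 80 apart. So $d$ is a metric. Compactness and the covering bound follow from those of $Y_0$.

**Potentials of the blocks.** Let $U$ be uniform on the leaves. Give the star the measure $\nu_*=e^{\gamma\Lambda}U-\delta_o$, and give each other block the copy $\nu_{\ell,k}$ of (2). For each block $A$, the measure $e^{-\gamma|x|}\nu_A(dx)$ has total mass zero and restricts to the uniform probability measure on the tips. The potential of $\nu_A$ at a point $z$ of another block $B$ is therefore
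$$e^{-\gamma|z|}(e^{2\gamma}-1)\,e^{-\gamma\Delta_{AB}}\cdot(\text{fraction of the tips of }A\text{ linked to }z).$$
On its own block, $\nu_{\ell,k}$ has potential zero. The potential of $\nu_*$ is zero at $o$, and at a leaf it is
$$2^{-b}(e^{\gamma\Lambda}-e^{-\gamma\Lambda})=e^{-\gamma\Lambda}(e^{2\gamma}-1)\sum_{\ell=0}^{\Lambda-1}2^{-b}e^{2\gamma\ell}.$$

**Cancellation.** Put $w=\frac12e^{-2000\gamma}$, $w_\ell=e^{-\gamma(2000+\tau_\ell)}$ and $r_\ell=w/w_\ell=\frac12e^{\gamma\tau_\ell}$. For $0\le k\le b$ let
$$x_{\ell,2k}=(-r_\ell)^k,\qquad x_{\ell,2k+1}=(-r_\ell)^{b-k}.$$
In particular $x_{\ell,0}=x_{\ell,2b+1}=1$. We claim that $\nu_*+\sum_\ell\sum_{k=1}^{2b}x_{\ell,k}\nu_{\ell,k}$ is $\gamma$-null. Its potential vanishes away from the tips. At a tip $z$, after division by $e^{-\gamma|z|}(e^{2\gamma}-1)$, it equals:

- $wx_{\ell,2k}+w_\ell x_{\ell,2k+2}=0$ on $Y_{\ell,2k+1}$, for $0\le k<b$;
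- $w_\ell x_{\ell,2k-1}+wx_{\ell,2k+1}=0$ on $Y_{\ell,2k}$, for $1\le k\le b$;
- $\sum_\ell\big(2^{-b}e^{2\gamma\ell}+2w(-r_\ell)^b\big)$ on the star.

The last sum vanishes because $b$ is odd and $r_\ell^b=2^{-b}e^{\gamma(2\ell+2000)}$. This proves the claim. Equivalently, $U-\xi$ is $\gamma$-null for
$$\xi=e^{-\gamma\Lambda}\Big(\delta_o-\sum_\ell\sum_{k=1}^{2b}x_{\ell,k}\nu_{\ell,k}\Big).$$

Let $\sigma$ put mass $1/2$ on $o$ and divide the rest equally among the $1000b^2$ copies of $\lambda$. Its entropy is $O(\log b)$. Since $|x_{\ell,k}|\le\max(1,r_\ell^b)\le e^4\max(1,2^{-b}e^{2\gamma\Lambda})$, we get
$$|\xi|\le14000e^4b^2\max(e^{-\gamma\Lambda},2^{-b}e^{\gamma\Lambda})\,\sigma .$$
Finally, multiply the metric by $(\ln2)/500$. The parameter $t$ then corresponds to $\gamma=t\ln2/500$, so $e^{\gamma\Lambda}=2^{bt}$. As $14000e^4<10^6$, the stated bound follows. ∎

### A.3 Proof of Proposition 3

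**Dimension.** We may assume $\eta<1$. Take $G$ from condition 1, and let $X'$ be the closure of the set of sequences that differ from a member of $G$ in at most $J$ coordinates. Such a sequence is determined up to distance $O(2^{-m})$ by three choices: a prefix of length $m$ from $G$, the changed positions among the first $m$, and a point of a $2^{-m}$-cover of $S$ for each changed position. There are $O(m^{2J}2^{am})$ possibilities. Hence $N(\delta;X')=O(\delta^{-a}\log^{2J}(2/\delta))$. Let $\mu'=P(\cdot\mid X')$.

**Large $\gamma$.** Fix $\gamma>1$ and take $I,P_I,P'$ from condition 2. The set $Z=\{z:S^I\times\{z\}\subset X'\}$ is closed, and $G\subset S^I\times Z$. Thus $P'(Z^c)\le P(G^c)\le\eta$. On $S^I\times Z$ we have $\mu'\ge P_I\otimes P'$, so slicing gives
$$\operatorname{err}_\gamma(1;\mu')\ge(\beta-\eta)\varepsilon\ge\beta\varepsilon-\eta .$$

**Small $\gamma$.** The $L^2$ closure of $V_\gamma(Y^M)$ is the $M$-th tensor power of that of $V_\gamma(Y)$. Norms of projections of product functions multiply, so for $\gamma\le1$ Proposition 1 gives
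$$\operatorname{err}_\gamma(\chi^{\otimes M};\lambda^{\otimes M})\ge1-(45/49)^M .$$
Choose $M$ so that this is at least $1-\eta$.

Now put $X=Y^M\times X'$, $\mu=\lambda^{\otimes M}\otimes\mu'$ and $f(y,x)=\chi^{\otimes M}(y)$. The extra factor adds only logarithmic factors to the covering numbers, so $X$ has dimension at most $p$. The error bound follows by slicing with $x$ fixed when $\gamma\le1$, and with $y$ fixed when $\gamma>1$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

By density and scaling, assume that $f$ is $L$-Lipschitz and $\|f\|=1$. Let $s_\gamma(x)=\int e^{-\gamma d(x,y)}d\mu(y)$. The integral of $1/s_\gamma$ is Willerton's spread [14], and Meckes [15] relates similar quantities to covering numbers. We need only the bound
$$\int s_\gamma^{-1}d\mu\le e^2N(1/\gamma;X).$$
It follows by partitioning $X$ into $N(1/\gamma;X)$ cells $A$ of diameter at most $2/\gamma$, on each of which $s_\gamma\ge e^{-2}\mu(A)$.

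Put $H(\gamma)=\int f^2\ln(1/s_\gamma)\,d\mu$. Jensen's inequality for the probability measure $f^2\mu$ gives $0\le H(\gamma)\le p\ln\gamma+O(1)$ for $\gamma\ge2$. So there is a sequence of powers of two, tending to infinity, along which $H(\gamma)-H(\gamma/2)\le p\ln2+o(1)$. Along it, Jensen's inequality gives
$$F:=\int f^2\,\frac{s_\gamma}{s_{\gamma/2}}\,d\mu\ge2^{-p}-o(1).$$

Let $\kappa(x,\omega)=\phi_\omega(x)/s_{\gamma/2}(\omega)$ and $g(x)=\int\kappa(x,\omega)f(\omega)\,d\mu(\omega)$. Then $g\in\mathcal H_{\gamma,\mu}$. The triangle inequality gives $s_{\gamma/2}(\omega)\ge e^{-\gamma d(x,\omega)/2}s_{\gamma/2}(x)$, so $\int\kappa(x,\omega)\,d\mu(\omega)\le1$ for all $x$. By Cauchy–Schwarz,
$$\|g\|^2\le\iint\kappa(x,\omega)f(\omega)^2\,d\mu\,d\mu=F .$$
Since $re^{-\gamma r/2}\le1/\gamma$, we have $\iint d(x,\omega)\kappa(x,\omega)\,d\mu\,d\mu\le1/\gamma$. Hence $\langle f,g\rangle\ge F-L\|f\|_\infty/\gamma$, and
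$$\|f-g\|^2\le1-F+o(1)\le1-2^{-p}+o(1).\qquad∎$$

### B.2 Proof of Theorem 2

By Section 2.1 we may ignore the intercept. We apply Proposition 3 twice and keep the better instance.

**The bound $c\min(p,1)$.** Take $S=Y$ and $K=\lceil10/p\rceil$. For $r\in\mathbb Z_K$, let $P_r$ draw the coordinates $j\equiv r\pmod K$ independently from $\lambda$, and set the others to a fixed point. Let $P$ be the average of the $P_r$.

For $\gamma>1$, choose $j\ge1$ with $\gamma2^{-j}\in(\frac12,1]$. Since $P\ge P_{j\bmod K}/K$, condition 2 holds with $I=\{j\}$, $\beta=1/K$ and $\varepsilon=c_0$.

The entropy of $\lambda$ is less than 9. By the strong law, for $B$ large, with $P_r$-probability at least $1-\eta$ the prefix of every length $m$ has $P_r$-probability at least $2^{-9m/K-B}$. There are at most $2^{9m/K+B}$ such prefixes. Taking the union over $r$ gives condition 1 with $a=9/K<p$. Proposition 3 yields error at least $c_0/(2K)\ge(c_0/22)\min(p,1)$.

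**The exponential bound.** By enlarging $C$, we may assume that $p$ is large. Let $b$ be the largest odd integer below $p-2$, and set
$$S=S_b,\qquad J=\lceil\log_2b\rceil+1,\qquad Q=2(10^6b^2)^J2^{-b}=2^{-p+O(\log^2p)} .$$
Let $\zeta_1,\zeta_2,\dots$ be independent Bernoulli$(Q)$ variables. Whenever $\zeta_j=1$, *mark* the coordinates $j,\dots,j+J-1$. Given the marks, draw the coordinates independently, from $\sigma$ if marked and from $U$ otherwise. Let $P$ be the resulting law.

*Condition 1.* Let $\psi(y)=-\log_2\frac12(U+\sigma)(\{y\})$. For large $b$ the entropy of $\sigma$ is at most $b$, so $\mathbb E\psi(x_i)\le b+1$. The coordinates $i\ge J$ in a fixed residue class modulo $J$ are independent and identically distributed. By the strong law,
$$\sup_m\Big(\sum_{i\le m}\psi(x_i)-(b+2)m\Big)<\infty\quad\text{almost surely.}$$
Let $G$ be the set where this supremum is at most a large constant $B$. Since $\sum_y2^{-\psi(y)}=1$, the set $G$ has at most $2^{(b+2)m+B}$ prefixes of length $m$. So we may take $a=b+2<p$.

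*Condition 2.* Given $\gamma>1$, choose $j\ge1$ with $t=\gamma2^{-j}\in(\frac12,1]$, and let $I=\{j,\dots,j+J-1\}$. Consider the event that $\zeta_i=0$ whenever $0<|i-j|<J$. It has probability at least $\beta=1-2JQ$. Conditionally on it, the coordinates in $I$ are independent of the others and have law
$$P_I=(1-Q)\,U^{\otimes I}+Q\,\sigma^{\otimes I}.$$
This provides a measure $P'$ of mass at least $\beta$ with $P_I\otimes P'\le P$.

Let $\xi=\xi_t\otimes\xi_{t/2}\otimes\dots\otimes\xi_{t/2^{J-1}}$. The exponents in Proposition 2 sum to
$$(1-t)+t/2+\dots+t/2^{J-1}=1-t2^{1-J}\ge1-1/b,$$
so $|\xi|\le Q\sigma^{\otimes I}$. Take $g\in V_\gamma(S^I)$ and put $A=\int|g|\,d\sigma^{\otimes I}$. Because features factorize, $\int g\,dU^{\otimes I}=\int g\,d\xi\le QA$. Thus $\int g\,dP_I\le2QA$, while $\int g^2\,dP_I\ge QA^2$. Therefore
$$\int(1-g)^2\,dP_I\ge1-4QA+QA^2\ge1-4Q .$$

Proposition 3 with $\eta=Q$ now gives error at least $1-(2J+5)Q=1-2^{-p+O(\log^2p)}$. ∎

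### B.3 Proof of Corollary 1

(a) As $\gamma\to0$, the functions $(1-\phi_\omega)/\gamma$ converge uniformly to $d(\cdot,\omega)$.

(b) Use the metric $\sqrt d$. Its Gaussian features are the $\phi_\omega$, and it has dimension at most $2p$. The target remains Lipschitz, since its two level sets are a positive distance apart.

(c) Take the product of $M$ copies of the instance for $p/M$, with target $f^{\otimes M}$. Let $h_i$ be the residual of $f$ after projection onto the closure of $V_{\gamma_i}(X)+\mathbb R$. Then $h_1\otimes\dots\otimes h_M$ is orthogonal to the constants and to every $V_{\gamma_i}(X^M)$. By duality, the error is at least $\prod_i\|h_i\|^2\ge\varepsilon(p/M)^M$. ∎

### B.4 Proof of Proposition 4

Fix $\Delta>\operatorname{diam}X$, and let $\Omega$ be the set of 1-Lipschitz functions $u:X\to[\Delta,3\Delta]$. The rules $d(x,u)=u(x)$ and $d(u,u')=\|u-u'\|_\infty$ extend the metric to $X\sqcup\Omega$. By the Arzelà–Ascoli theorem $\Omega$ is compact, so it carries a distribution $\pi$ of full support. Averaging over small balls shows that each $\phi_u$ lies in the uniform closure of $\mathcal H_{\gamma,\pi}$.

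If $f$ is Lipschitz and $\eta>0$ is small, then $u=2\Delta-\gamma^{-1}\ln(1+\eta f)$ belongs to $\Omega$. On $X$ we have $\phi_u-\phi_{2\Delta}=\eta e^{-2\gamma\Delta}f$. Since Lipschitz functions are dense in $C(X)$, the result follows. ∎

### B.5 Proof of Theorem 3

**The space.** Translate $Y\subset\ell_\infty^{992}$ so that $0\in Y$. On triples $(y,u,z)\in\mathbb R^{992}\times\mathbb R\times\mathbb R$, use the norm $\max(\|y\|_\infty+|u|,|z|)$. The coordinates $y_i\pm u$ and $z$ embed this space isometrically in $\ell_\infty^{1985}$. Let
$$X_0=\{(y,u,12+\|y\|_\infty+u):y\in Y,\ u\in[0,1]\},\qquad X_j=2^{-j}X_0,$$
and let $X=\{0\}\cup\bigcup_{j\ge0}X_j$. The piece $X_0$ is isometric to $Y\times[0,1]$. So $X$ is compact and $N(\delta;X)=O(\delta^{-1}\log(2/\delta))$.

Give $X_j$ mass $w_j=1/((j+1)(j+2))$, distributed as $\lambda\otimes\text{Lebesgue}$ in the parameters $(y,u)$. Let $f=\chi(y)$ on $X_0$ and $f=1$ elsewhere. This function is Lipschitz.

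Between $X_j$ and any later piece or the origin, the $z$-coordinates differ by at least $5\cdot2^{-j}$, while the other term of the norm is at most $3\cdot2^{-j}$. So these distances are differences of $z$-coordinates. With $t=\gamma2^{-j}$, a feature restricted to $X_j$ is therefore of one of two kinds:

- If its landmark lies in $X_j$, in a later piece or at the origin, it is a multiple of a feature of $Y\times[0,1]$ with parameter $t$. In the last two cases that feature is $e^{-t(\|y\|_\infty+u)}$.
- If its landmark lies in an earlier piece, it is a multiple of $e^{t(\|y\|_\infty+u)}$. This case does not occur for $j=0$.

**Landmarks in $X$.** Let $c_1>0$ be the minimum over $t\in[\frac12,1]$ of the squared $L^2[0,1]$ distance from $1$ to $\operatorname{span}\{e^{tu},e^{-tu}\}$. Consider a combination $g$ of $R$ features.

If $\gamma\le1$, slicing $X_0$ and applying Proposition 1 gives error at least $4w_0/49$.

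If $1<\gamma\le2R+2$, choose $j\ge1$ with $t\in(\frac12,1]$, so that $2^j<4R+4$. Let $h_1(y)$ be the residual of $1$ against $V_t(Y)$, and $h_2(u)$ its residual against $\operatorname{span}\{e^{\pm tu}\}$. On $X_j$, the product $h_1h_2$ is orthogonal to both kinds of features. By duality the error is at least $w_jc_0c_1=\Omega(1/\log^2(R+1))$.

If $\gamma>2R+2$, take $\lfloor\gamma\rfloor$ disjoint open intervals of length $1/\gamma$ in $[0,1]$. At least $\gamma/2$ of them contain no $u$-coordinate of a landmark in $X_0$. On each such interval and for each $y$, the restriction of $g$ to $X_0$ is a combination of $e^{\pm\gamma u}$. So the interval contributes at least $c_1/\gamma$ to $\int(f-g)^2du$, and the error is at least $w_0c_1/2$.

To allow an intercept, add the sign factor of Section 2.1. The resulting space embeds in $\ell_\infty^{3970}$ through the coordinates $x_i\pm s$. Next, prepend a coordinate equal to a positive multiple of the new target, small enough to be 1-Lipschitz. This changes no distance. Finally, rescale into $[-1,1]^D$, which is harmless because the lower bound holds for all $\gamma$. This proves part 1, on a set where $x_1=\eta f(x)$ for some $\eta>0$.

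**Uniform landmarks.** If $\pm\omega_1\ge2+\max_{i>1}|\omega_i|$, then $\|x-\omega\|_\infty=|\omega_1|\mp x_1$ on $[-1,1]^D$. In that case $\phi_\omega$ is a positive multiple of $e^{\pm\gamma x_1}$. Each of the two signs occurs with probability
$$\frac1{2D}\Big(1-\frac1{2D}\Big)^D\ge\frac1{4D}.$$
Both occur among $R$ draws with probability at least $1-2e^{-R/(4D)}$. The span of the features then contains $\sinh(\gamma x_1)/\sinh(\gamma\eta)=f(x)$. ∎
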